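# A Short Proof of the Power Penalty Convergence Rates for a Bounded Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence rates of Wang and Yang for their power penalty approximation of a bounded Nonlinear Complementarity Problem (NCP) with a Hölder continuous and ξ-monotone function. A componentwise sign comparison estimates the solution, and an explicit formula then estimates the multiplier. No preliminary bound on the penalized solutions is needed. We obtain the published rates for every power parameter $k>0$. The original statement also asserts that the error constant is independent of $k$. We show that this holds if and only if the slack vector of the exact solution has maximum norm at most one.

**Keywords.** Bounded nonlinear complementarity problems, Power penalty methods, Error bounds, ξ-monotone functions.

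**AMS subject classifications.** 90C33, 65K10, 49M30.

## 1 Introduction

Complementarity problems with two-sided bounds describe equilibria of quantities confined between two limits. Discretized double obstacle problems and the optimality conditions for minimization over a box are standard instances, and the monograph [1] gives the general theory. A power penalty method replaces such a problem by an equation in which constraint violations are raised to the power $1/k$ and multiplied by a large number $\lambda$. Error estimates for this approach were obtained for American option valuation in [8], for finite-dimensional linear problems in [6], and for NCPs in [2].

Wang and Yang [7] extended the method to bounded NCPs by penalizing both the unknown $x$ and the multiplier $y$ of the lower bound. Their main result, [7, Theorem 3.2], estimates the errors in $x$ and $y$ when the function is Hölder continuous and ξ-monotone. Its proof first bounds the penalized solutions, then estimates their positive parts. It next tests a variational inequality twice, and finally resolves two coupled nonlinear inequalities for the errors. Related work includes a differentiable penalty method for NCPs with uniform ξ-P-functions [5], a convergence theorem for strongly monotone box constrained variational inequalities [3], and convergence rates for double obstacle problems with M-matrices [9]. We know of no other proof of the theorem in [7].

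In this paper we show that the two errors can be estimated one after the other, directly from the equations. The key observation concerns a single component: if the errors in $x$ and in $f(x)$ have the same sign there, then one of them has magnitude at most $(\mu/\lambda)^k$, where $\mu$ depends only on the exact solution. Summation gives an inequality for the error in $x$ alone. The multiplier is an explicit function of $x$, so its estimate follows by substitution. Examining componentwise products is a classical device for P-matrices and P-functions (cf., for example, [1, 4]). Our contribution is to use it to remove both the preliminary estimates and the coupling.

One clause of [7, Theorem 3.2] needs correction. Although $k$ is fixed in [7], the error constant is said to be independent of $k$, and this is false in general. We prove the rates for every $k$, and we prove the independence of $k$ in every case in which it is true.

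Section 2 states the problem and the assumptions. Section 3 contains the complete proof of the rates. Section 4, on which that proof does not depend, discusses the assumptions and the constant.

## 2 The bounded problem and the assumptions

Superscripts denote components and $\|\cdot\|_p$ is the $l_p$-norm. Inequalities, powers and the positive part $[u]_+=\max\{u,0\}$ are taken componentwise. Let $f:\mathbb R^n\to\mathbb R^n$ and $b\in\mathbb R^n$ with $b<0$ be given. For $x,y\in\mathbb R^n$, put

$$
z=\begin{pmatrix}x\\ y\end{pmatrix},\qquad w(z)=\begin{pmatrix}f(x)+y\\ b-x\end{pmatrix}.
$$

The bounded NCP reads as follows.

**Problem 2.1** *Find $z\in\mathbb R^{2n}$ satisfying*

$$
z\le 0,\qquad w(z)\le 0,\qquad z^\top w(z)=0. \tag{2.1}
$$

We call $w(z)$ the slack vector of the solution. Every term of the sum $z^\top w(z)$ is non-negative, and hence zero. Thus, for each $i$,

$$
x^i\,(f^i(x)+y^i)=0\qquad\text{and}\qquad y^i\,(b^i-x^i)=0. \tag{2.2}
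$$

Our assumptions are those of [7].

**A1** (Hölder continuity). For some $\beta>0$ and $\gamma\in(0,1]$,

$$
\|f(x_1)-f(x_2)\|_2\le\beta\|x_1-x_2\|_2^\gamma,\qquad\forall x_1,x_2\in\mathbb R^n.
$$

**A2** (ξ-monotonicity). For some $\alpha>0$ and $\xi\in(1,2]$,

$$
(x_1-x_2)^\top(f(x_1)-f(x_2))\ge\alpha\|x_1-x_2\|_2^\xi,\qquad\forall x_1,x_2\in\mathbb R^n.
$$

## 3 The penalty equation and its convergence analysis

For $k>0$ and $\lambda>0$, the penalty equation of [7] is $w(z_\lambda)+\lambda[z_\lambda]_+^{1/k}=0$. We write its two blocks separately.

**Problem 3.1** *Find $z_\lambda=(x_\lambda^\top,y_\lambda^\top)^\top\in\mathbb R^{2n}$ satisfying*

$$
f(x_\lambda)+y_\lambda+\lambda[x_\lambda]_+^{1/k}=0, \tag{3.1}
$$

$$
x_\lambda-b=\lambda[y_\lambda]_+^{1/k}. \tag{3.2}
$$

Throughout this section, $z$ and $z_\lambda$ are any solutions to Problems 2.1 and 3.1 respectively. We fix a number $\mu>0$ with $\mu\ge\|w(z)\|_\infty$ and set

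$$
\varepsilon=(\mu/\lambda)^k,\qquad e=x_\lambda-x,\qquad d=f(x_\lambda)-f(x).
$$

We begin with the sign comparison.

**Lemma 3.1** *For every $i$, we have $e^id^i\le\varepsilon\,(|e^i|+|d^i|)$.*

PROOF. There is nothing to prove unless $e^i$ and $d^i$ are both positive or both negative.

Suppose both are positive. Then $x_\lambda^i>x^i\ge b^i$, so (3.2) gives $y_\lambda^i>0\ge y^i$. By (3.1) and $d^i>0$,

$$
0\le\lambda[x_\lambda^i]_+^{1/k}=-f^i(x_\lambda)-y_\lambda^i<-f^i(x)-y^i\le\mu .
$$

In particular $f^i(x)+y^i\ne0$, so $x^i=0$ by (2.2). The same chain now yields $0<e^i=x_\lambda^i\le\varepsilon$.

Suppose both are negative. Then $b^i\le x_\lambda^i<x^i\le0$, where the first inequality comes from (3.2). Hence $y^i=0$ by (2.2), and $f^i(x)\le0$ by (2.1). Since $[x_\lambda^i]_+=0$, (3.1) and (3.2) give

$$
0<-d^i\le-f^i(x_\lambda)=y_\lambda^i\le\Big(\frac{x_\lambda^i-b^i}{\lambda}\Big)^k\le\Big(\frac{x^i-b^i}{\lambda}\Big)^k\le\varepsilon .
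$$

In both cases one factor of $e^id^i$ has magnitude at most $\varepsilon$. □

The next lemma eliminates the multipliers. It puts into explicit form two observations which are used in [7] as orthogonality relations.

**Lemma 3.2** *The multipliers are given by*

$$
y=-[f(x)]_+,\qquad y_\lambda=\Big(\frac{x_\lambda-b}{\lambda}\Big)^k-[f(x_\lambda)]_+ .
$$

PROOF. By (2.1) and (2.2), if $x^i>b^i$, then $y^i=0$ and $f^i(x)\le0$. If $x^i=b^i<0$, then $f^i(x)=-y^i\ge0$. This proves the first formula.

By (3.1) and (3.2), if $y_\lambda^i>0$, then $y_\lambda^i=((x_\lambda^i-b^i)/\lambda)^k$ and $f^i(x_\lambda)<0$. If $y_\lambda^i\le0$, then $x_\lambda^i=b^i<0$ and $f^i(x_\lambda)=-y_\lambda^i\ge0$. This proves the second. □

The convergence rates follow from these two lemmas.

**Theorem 3.1** *Let A1 and A2 hold. There is a constant $K$, depending only on $n,\alpha,\beta,\gamma,\xi$ and $\mu$, such that for all $k>0$ and $\lambda\ge2\mu$,*

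$$
\|x-x_\lambda\|_2\le K\Big(\frac\mu\lambda\Big)^{k/(\xi-\gamma)}, \tag{3.3}
$$

$$
\|y-y_\lambda\|_2\le K\max\Big\{\Big(\frac\mu\lambda\Big)^{k},\ \Big(\frac\mu\lambda\Big)^{\gamma k/(\xi-\gamma)}\Big\}. \tag{3.4}
$$

PROOF. Let $t=\|e\|_2$ and $\theta=1/(\xi-\gamma)$. Summing the inequality of Lemma 3.1 over $i$ and using A2 and A1, we get

$$
\alpha t^\xi\le e^\top d\le\varepsilon\,(\|e\|_1+\|d\|_1)\le\sqrt n\,\varepsilon\,(t+\beta t^\gamma). \tag{3.5}
$$

Put $c=\sqrt n\,(1+\beta)/\alpha$. By (3.5), $t^{\xi-\gamma}\le c\varepsilon$ if $t\le1$, and $t^{\xi-1}\le c\varepsilon$ if $t>1$. Since $\varepsilon<1$ and $1/(\xi-1)\ge\theta$, in either case

$$
t\le C\varepsilon^\theta,\qquad\text{where } C=\max\{c^\theta,\,c^{1/(\xi-1)}\}.
$$

This gives (3.3).

Next, $0\le x_\lambda^i-b^i\le\mu+t$ for each $i$, and $[\,\cdot\,]_+$ does not increase distances. Therefore Lemma 3.2 and A1 give

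$$
\|y-y_\lambda\|_2\le\beta t^\gamma+\sqrt n\Big(\frac{\mu+t}{\lambda}\Big)^k\le\beta C^\gamma\varepsilon^{\gamma\theta}+\sqrt n\,\varepsilon\exp(kt/\mu).
$$

Since $\varepsilon\le2^{-k}$ and $s2^{-s}\le1$ for $s>0$, we have $kt\le Ck2^{-k\theta}\le C/\theta$. The exponential factor is thus at most $\exp(C/(\theta\mu))$, and (3.4) follows. □

In the form stated in [7, Theorem 3.2], the result reads as follows.

**Corollary 3.1** *Let A1 and A2 hold and let $k>0$. There is a constant $K_1$, independent of $z_\lambda$ and $\lambda$, such that for all sufficiently large $\lambda$,*

$$
\|x-x_\lambda\|_2\le K_1\max\Big\{\frac1{\lambda^{k/(\xi-\gamma)}},\ \frac1{\lambda^{k/\gamma}}\Big\}, \tag{3.6}
$$

$$
\|y-y_\lambda\|_2\le K_1\max\Big\{\frac1{\lambda^{k}},\ \frac1{\lambda^{\xi k/[2(\xi-\gamma)]}},\ \frac1{\lambda^{\gamma k/(\xi-\gamma)}}\Big\}. \tag{3.7}
$$

*If $\|w(z)\|_\infty\le1$, then $K_1$ can also be chosen independent of $k$.*

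PROOF. Each power of $\lambda$ in (3.3) or (3.4) occurs in the corresponding maximum above. Take $\mu=\max\{1,\|w(z)\|_\infty\}$ and $K_1=K\max\{\mu^k,\mu^{k/(\xi-\gamma)}\}$. □

In particular, for $\gamma=1$ and $\xi=2$ we obtain $\|z-z_\lambda\|_2\le\sqrt2\,K_1\lambda^{-k}$ for large $\lambda$.

## 4 The assumptions and the error constant

We first make three comments on the setting.

**Remark 4.1** Both problems are solvable under A1 and A2. Let $g$ be continuous on a box $[b,a]$ with $a>b$, and let $\Pi$ be the projection onto this box. By Brouwer's theorem, $u\mapsto\Pi(u-g(u))$ has a fixed point $u$. It satisfies $g^i(u)\le0$ if $u^i>b^i$, and $g^i(u)\ge0$ if $u^i<a^i$. With $g=f$ and $a=0$, the pair $x=u$, $y=-[f(u)]_+$ solves Problem 2.1.

Now take $g(u)=f(u)+((u-b)/\lambda)^k+\lambda[u]_+^{1/k}$. Then $(u-b)^\top f(u)\le(u-b)^\top g(u)\le0$, so A2 gives $\alpha\|u-b\|_2^{\xi-1}\le\|f(b)\|_2$. If all components of $a$ are large enough, it follows that $u<a$ and $g(u)\ge0$. The pair $x_\lambda=u$, $y_\lambda=((u-b)/\lambda)^k-g(u)$ then solves Problem 3.1.

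**Remark 4.2** As stated, A1 and A2 force $\xi=2$ and $\gamma=1$. Indeed, let $v$ be a unit vector and divide the segment from $0$ to $v$ into $m$ equal parts. Applying A2 to each part and adding, we get $v^\top(f(v)-f(0))\ge\alpha m^{2-\xi}$ for all $m$, so $\xi=2$. Then A1 and A2 give $\alpha s^2\le\beta s^{1+\gamma}$ for all $s>0$, so $\gamma=1$.

**Remark 4.3** Section 3 does not use Remark 4.2, and its argument works under weaker assumptions. The proof of Lemma 3.1 also shows that $d^i\le\mu$ in the first case and $|e^i|\le\mu$ in the second. Hence $e^id^i\le\mu\varepsilon$ for every $i$, and A2 alone gives $\|e\|_2\le R:=(n\mu/\alpha)^{1/\xi}$ for $\lambda\ge2\mu$. Theorem 3.1 therefore holds for any $\xi>1$, with A1 required only on the closed ball of radius $R$ about $x$. This covers functions such as $Ax+x^3-q$, with $A$ positive definite and $q\in\mathbb R^n$, which are used in the experiments of [7] but are not Hölder continuous on all of $\mathbb R^n$.

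We now show that the condition in the last sentence of Corollary 3.1 is necessary.

**Theorem 4.1** *Let A1 and A2 hold and let $k>0$. If (3.6) and (3.7) hold for all sufficiently large $\lambda$, then*

$$
K_1\ge\|w(z)\|_\infty^k/\sqrt2 .
$$

*Consequently, $K_1$ can be chosen independent of $k$ if and only if $\|w(z)\|_\infty\le1$.*

PROOF. By Remark 4.2, the right-hand sides of (3.6) and (3.7) both equal $K_1\lambda^{-k}$. Using $z\le0$ and the penalty equation, we have, for large $\lambda$,

$$
\sqrt2\,K_1\ge\lambda^k\|z_\lambda-z\|_2\ge\lambda^k\|[z_\lambda]_+\|_\infty=\|w(z_\lambda)\|_\infty^k .
$$

As $\lambda\to\infty$, we have $z_\lambda\to z$, so the last term tends to $\|w(z)\|_\infty^k$. This limit is unbounded in $k$ when $\|w(z)\|_\infty>1$. The case $\|w(z)\|_\infty\le1$ is covered by Corollary 3.1. □

We close with a problem on which the dependence on $k$ can be seen directly.

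**Example 4.1** Let $n=1$, $f(x)=x-2$ and $b=-1$. Then $x=y=0$ and $w(z)=(-2,-1)^\top$. Problem 3.1 becomes

$$
\lambda[x_\lambda]_+^{1/k}=2-x_\lambda-y_\lambda,\qquad\lambda[y_\lambda]_+^{1/k}=1+x_\lambda .
$$

Since $z_\lambda\to0$ by Theorem 3.1, we obtain $\lambda^kx_\lambda\to2^k$ and $\lambda^ky_\lambda\to1$ as $\lambda\to\infty$. Thus the constant in (3.6) is at least $2^k$, and the error in $x$ is asymptotic to $(\mu/\lambda)^k$ with $\mu=\|w(z)\|_\infty=2$, in agreement with (3.3).
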